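# BDDs for Pseudo-Boolean Proofs: The Cost of Simulating Cutting Planes under a Fixed Ordering

Claude

*Autonomous unpublished manuscript*

## Abstract

Reduced Ordered Binary Decision Diagrams (ROBDDs) can be used to reason about Pseudo-Boolean constraints, by conjunction and weakening. Such reasoning is known to simulate cutting planes proofs with coefficients written in unary. With coefficients in binary, a single line of the proof may need an exponential ROBDD. We determine what the simulation costs in that case.

We first show that no efficient simulation exists. There are CNF formulas of size $N$ with polynomial cutting planes refutations whose ROBDD refutations have size $2^{N^{\Omega(1)}}$. This holds under every variable ordering, and even if the refutation may switch among $\varepsilon\log N$ orderings, for a constant $\varepsilon>0$.

We then show that large coefficients are harmless in shallow proofs. If a CNF over $n$ variables has a cutting planes refutation of rank $r$ with $b$-bit coefficients, then it has an ROBDD refutation of size $(nb)^{O(r+1)}$ under every ordering. The bound holds for a more general measure, *probing depth*, and yields a quasi-polynomial simulation of tree-like cutting planes. In terms of probing depth, the exponent is optimal up to a constant factor, even for formulas with polynomial cutting planes refutations.

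## 1. Introduction

This paper is about refuting sets of Pseudo-Boolean (PB) constraints, that is, linear inequalities with integer coefficients over 0/1 variables. One method is to add inequalities and round them, as in the cutting planes system (Cook, Coullard, & Turán, 1987). Another is to represent the constraints as ROBDDs (Bryant, 1986), conjoin them, and replace large diagrams by smaller consequences (Atserias, Kolaitis, & Vardi, 2004).

The second method is powerful. It has short refutations of the clique-coloring formulas (Buss, Itsykson, Knop, & Sokolov, 2018), which are exponentially hard for cutting planes (Pudlák, 1997). It also simulates cutting planes line by line when the coefficients are small (Atserias et al., 2004).

Large coefficients are the obstacle to a full simulation. Abío, Nieuwenhuis, Oliveras, Rodríguez-Carbonell, and Mayer-Eichberger (2012) studied this obstacle for a single constraint. They gave a new proof of a result of Hosaka, Takenaga, and Yajima (1994): some PB constraints have only exponential ROBDDs. Such constraints are easy to derive.

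**Example 1.** *Take a $2n\times 2n$ table of variables $x_{i,j}$, and require at most $n$ ones in each row and each column. Multiply the constraint of column $j$ by $2^{j-1}$ and that of row $i$ by $2^{2n+i-1}$. The sum is*
$$\sum_{i,j}(2^{j-1}+2^{2n+i-1})\,x_{i,j}\le (2^{4n}-1)\,n .$$
*This constraint needs $2^n$ nodes under every ordering (Abío et al., 2012, Theorem 10). So a line-by-line simulation can fail after one linear combination of cardinality constraints.*

For SAT encodings, Abío et al. remove the blowup by *coefficient decomposition*, which reads each variable once per bit of its coefficient. This does not carry over to proofs, since implication between decomposed diagrams is coNP-hard, by reduction from subset sum. On the other hand, Example 1 does not rule out a simulation, because an ROBDD refutation need not represent the lines of the original proof.

We therefore ask whether ROBDDs can match PB *reasoning*, although they cannot represent all PB constraints.

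**Main contributions and organization of this paper:**

- Section 3: CNF formulas with polynomial cutting planes refutations and only exponential ROBDD refutations, under every ordering. Hence cutting planes and fixed-ordering ROBDD refutations are incomparable. The bound tolerates logarithmically many orderings, and diagrams that make a small polynomial number of passes over the variables.
- Subsections 4.1 to 4.3: A simulation whose cost is polynomial in the *bit length* of the coefficients for every fixed probing depth. It applies to clauses, and more generally to input constraints that have small ROBDDs for every right-hand side.
- Subsection 4.4: A matching lower bound on the exponent of this simulation, as a function of the probing depth.
- Section 5: Related work and the origin of the techniques.

The results are theoretical, and we have not optimized the polynomials.

## 2. Preliminaries

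A *form* is an affine function of $x_1,\dots,x_n$ with integer coefficients, where $n\ge2$. We write PB constraints as $F\ge0$ with $F$ a form, and move terms across the inequality freely. A clause says that the sum of its literals is at least 1, where $\overline x=1-x$. Every set of constraints implicitly contains the bounds $0\le x_i\le1$. We write $[n]=\{1,\dots,n\}$. The *density* of a subset of a finite set is its relative size.

A *cutting planes* derivation has two rules:

- *Addition:* take a nonnegative integer combination of two lines.
- *Division:* from $cF+e\ge0$, where $F$ is a form and $0\le e<c$ are integers, derive $F\ge0$.

A refutation ends in $0\ge1$. Its *size* is its length in bits. Its *rank* is the largest number of divisions on a path. It is *tree-like* if each line is used at most once.

Given a variable ordering, the *width* of a Boolean function is the largest number of subfunctions obtained by assigning the first $i$ variables, over all $i$. A function of width $w$ has an ROBDD with at most $(n+1)w$ nodes. The width of a Boolean combination is at most the product of the widths.

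A *BDD refutation* of a set $S$ of constraints is a sequence of BDDs that ends in False, in which each line represents a constraint of $S$ or is implied by at most two earlier lines. Its *size* is the total number of nodes. In an *ROBDD refutation*, all lines are ROBDDs under one ordering. This system is polynomially equivalent to that of Atserias et al. (2004), since each step is a conjunction followed by a weakening.

Our lower bound covers more general lines. A BDD is *$p$-pass* for an ordering if each of its paths splits into at most $p$ segments that respect the ordering. ROBDDs are 1-pass, and the decomposition of a constraint with $p$-bit coefficients is $p$-pass. A refutation *uses $\ell$ orderings* if each line follows one of $\ell$ fixed orderings.

## 3. Exponential ROBDD Refutations for Short Cutting Planes Proofs

In this section we prove the following.

**Theorem 2.** *For every sufficiently large $T$ and every $1\le k\le T$, one can construct in time $T^{O(1)}$ a CNF $\Psi_{T,k}$ such that:*

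1. *$\Psi_{T,k}$ has a cutting planes refutation of size $T^{O(1)}$.*
2. *Every refutation of $\Psi_{T,k}$ by $p$-pass BDDs that uses at most $\log_2T$ orderings has size at least $T^{k/(8p)}$.*

The hidden constants do not depend on $k$, so $k=T$ gives an exponential separation. We first define a formula $\Phi$ and refute it in cutting planes. We then show that $\Phi$ is hard for one partition of its variables. Finally, we make it hard for every ordering.

### 3.1 The Formula

Let $C=3k+1$, $W=T^8$, $L=T^{15}$ and $m=T^{30}$. Consider a table with $W$ rows and $C$ columns, and hence $G=WC\le4T^9$ *cells*. Each cell $i=(g,c)$ holds two strings $\alpha_i,\beta_i$ of $L$ Boolean variables. Their difference as binary numbers is
$$Z_i=\sum_{u=1}^L2^{L-u}(\beta_{i,u}-\alpha_{i,u}).$$
The cell is *marked* if $\alpha_i\ne\beta_i$.

There are also multi-valued *unknowns*: $d_i\in[L]\cup\{\infty\}$ and $f_i\in[W]$ for each cell $i$, and $e_g\in[C]$ for each row $g$. They obey four rules.

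- **(R1)** If $d_i=t$, then $\alpha_{i,u}=\beta_{i,u}$ for all $u<t$. If moreover $t$ is finite, then $\alpha_{i,t}=0$ and $\beta_{i,t}=1$.
- **(R2)** If $e_g=c$, then $d_{g,c}\ne\infty$.
- **(R3)** If $f_{g,c}=h$, then $d_{h,c}=\infty$.
- **(R4)** If $f_{g,c}=h$ and $d_{g,c'}=\infty$, then $d_{h,c'}=\infty$.

Thus $d_i$ is the first position where $\alpha_i$ and $\beta_i$ differ, and every row has a mark. Row $f_{g,c}$ has marks only where $g$ does, and none in column $c$. The rules are contradictory: following $f$ for $c=1,\dots,C$ leads to a row with no mark.

We write the rules as clauses over the string variables and over at most three atoms of the form $v\ne b$, where $v$ is an unknown. For instance, (R4) gives
$$f_{g,c}\ne h\ \vee\ d_{g,c'}\ne\infty\ \vee\ d_{h,c'}\ne t\qquad(t\in[L]).$$

Each unknown $v$ is stored at one of $m$ *addresses*. The Boolean variable $s_{v,a}$ selects address $a$, and $y_{v,a,b}$ says that this address holds the value $b$. The CNF $\Phi$ consists of:

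- the clauses $\bigvee_a s_{v,a}$ and $\bigvee_b y_{v,a,b}$;
- the rule clauses, with each atom $v\ne b$ replaced by $\overline s_{v,a}\vee\overline y_{v,a,b}$, for every choice of one address per atom.

It has size $T^{O(1)}$, and each clause has at most six negative literals.

### 3.2 A Short Cutting Planes Refutation

The idea is that, once $Z_i\ge0$ is known, one inequality $Z_{g,1}+\dots+Z_{g,j}\ge1$ says that one of $j$ cells is marked.

**Proposition 3.** *$\Phi$ has a cutting planes refutation of size $T^{O(1)}$.*

*Proof.* Let $N_{v,a,b}=(1-s_{v,a})+(1-y_{v,a,b})$. We use two derived rules.

*Normalization.* From lines $F_j\ge0$ and $\sum c_jF_j\ge1$ with all $c_j\ge1$, derive $\sum F_j\ge1$. To do so, raise every $c_j$ to the largest one and divide.

*Cases on $v$.* From $F+N_{v,a,b}\ge1$ for all $a,b$, derive $F\ge1$. The premises say $F+1-s_{v,a}\ge y_{v,a,b}$. Summing over $b$ and dividing gives $F\ge s_{v,a}$. Summing over $a$ and dividing gives $F\ge1$.

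The refutation has three steps.

1. Fix a cell, and put $Z^0=0$ and $Z^u=2Z^{u-1}+\beta_u-\alpha_u$. By induction on $u$ we derive
$$Z^u\ge0,\qquad Z^u+N_{d,a,t}\ge1\quad(t\le u,\ a\in[m]).\tag{1}$$
First obtain $Z^{u-1}+(1-\alpha_u)+\beta_u\ge1$ by cases on $d$. The values $t<u$ are covered by induction, and the others by (R1). This line says $Z^u\ge Z^{u-1}$, which gives all of (1) except the case $t=u$. For that case, (R1) and $Z^{u-1}\ge0$ give $Z^u+2N_{d,a,u}\ge1$, and we normalize.

2. Let $N=N_{f_{g,c},a,h}$, and let $\alpha_u,\beta_u$ be the bits of cell $(h,c')$. Derive
$$Z_{g,c'}+N+\alpha_u+(1-\beta_u)\ge1$$
by cases on $d_{g,c'}$ and $d_{h,c'}$. Use (1) if the first is finite, (R1) if the second is infinite, and (R4) otherwise. Summing with weights $2^{L-u}$ gives $Z_{h,c'}\le2^L(Z_{g,c'}+N)$. In the same way, (R1) and (R3) give $Z_{h,c}\le2^LN$.

3. Let $U_{g,j}=Z_{g,1}+\dots+Z_{g,j}$. Cases on $e_g$, and then on $d_{g,c}$, give $U_{g,C}\ge1$ by (R2) and (1). Suppose that $U_{h,j}\ge1$ has been derived for all $h$. With $N=N_{f_{g,j},a,h}$, step 2 gives $2^L(U_{g,j-1}+jN)\ge1$. Normalization and cases on $f_{g,j}$ give $U_{g,j-1}\ge1$. For $j=1$ this is $0\ge1$. □

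### 3.3 From Rectangles to Records

We now divide the variables between two players. Alice holds the strings $\alpha$ and an address $x_v\in[m]$ for each unknown. Bob holds the strings $\beta$ and a value $y_v(a)$ for each unknown and address. These inputs determine the Boolean variables $s$ and $y$, and the value of $v$ is $y_v(x_v)$. Both $\alpha$ and $\beta$ range over $\Omega=(\{0,1\}^L)^G$.

**Definition 4.** *A* rectangle *is the product of a set of inputs of Alice and a set of inputs of Bob. A* rectangle refutation *of $\Phi$ is a sequence of rectangles $R_1,\dots,R_s$ in which $R_s$ contains all inputs. Each $R_u$ either is a* leaf, *meaning that some fixed clause is false throughout it, or lies in the union of two earlier rectangles.*

Until the end of Subsection 3.5, assume that such a refutation exists with $s\le T^k$. Put $K=T^2$ and $\kappa=T^{28}$. There are $V\le9T^9$ unknowns, each with at most $Q=L+1$ values.

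Let $I$ be a set of unknowns. A nonempty set $X$ of address vectors is *spread outside $I$* if, for every set $J$ disjoint from $I$, each choice of addresses on $J$ occurs in at most a $\kappa^{-|J|}$ fraction of $X$.

**Lemma 5.** *Let $X$ be spread outside $I$, and let $Y$ be a set of value tables $y$ of density at least $2^{-K}$. Then there is $x\in X$ such that every assignment to the unknowns outside $I$ equals $(y_v(x_v))_{v\notin I}$ for some $y\in Y$.*

*Proof.* Suppose not. Order the values of each coordinate $(v,a)$. To *shift* $Y$ along a coordinate, replace its intersection with each line in that direction by the initial segment of the same size. This preserves $|Y|$ and does not enlarge any projection. Repeated shifting ends in a downward closed set $Y'$.

Identify $x$ with the coordinate set $\{(v,x_v):v\notin I\}$. The projection of $Y'$ onto $x$ is not full, so no member of $Y'$ has the top value on all of $x$. Hence a random set that includes each coordinate independently with probability $1/Q$ contains no $x\in X$ with probability at least $2^{-K}$.

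Now include each coordinate with probability $\pi=1/(Q(K+1))$, and let $A$ count the members of $X$ contained in the resulting set. Since $X$ is spread,
$$\frac{\mathbb E A^2}{(\mathbb E A)^2}=\mathop{\mathbb E}_{x,x'\in X}\pi^{-|x\cap x'|}\le\sum_J(\pi\kappa)^{-|J|}\le\Big(1+\frac1{\pi\kappa}\Big)^V\le2 .$$
So $A>0$ with probability at least $1/2$. The union of $K+1$ independent such sets includes each coordinate with probability at most $1/Q$. It contains no $x\in X$ with probability at most $2^{-K-1}$, a contradiction. □

A *record* is an assignment $\rho$ to some unknowns. A *state* is a triple $\sigma=(u,\xi,\rho)$, where $u\in[s]$, and $\xi$ and $\rho$ give addresses and values to one set $I$ of at most $k$ unknowns. There are at most $s(VmQ+1)^k\le T^{56k}$ states.

**Lemma 6.** *Each state $\sigma=(u,\xi,\rho)$ can be given sets $A_\sigma,B_\sigma\subseteq\Omega$ such that both equal $\Omega$ for the state $(s,\emptyset,\emptyset)$, and the following holds for all $(\alpha,\beta)\in A_\sigma\times B_\sigma$.*

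1. *If $R_u$ is a leaf, then $\rho,\alpha,\beta$ falsify a rule clause.*
2. *Otherwise there is a set $J$ of at most $2k$ unknowns with this property: for every extension $\rho'$ of $\rho$ to $J$, some state $\sigma'=(u',\xi',\rho'')$ has $u'<u$, $\rho''\subseteq\rho'$ and $(\alpha,\beta)\in A_{\sigma'}\times B_{\sigma'}$.*

*Proof.* Fix $\alpha$, and let $X_u$ be the set of $x$ such that $(x,\alpha)$ is on Alice's side of $R_u$. We define sets $E_1,E_2,\dots$ in turn. Put $\hat X_u=X_u\setminus\bigcup_{u'<u}E_{u'}$. A choice $\xi$ of addresses on $I$, with $|I|\le k$, is a *core of $u$* if some set of extensions of $\xi$ in $\hat X_u$ is spread outside $I$. Let $E_u$ consist of the members of $\hat X_u$ that extend no core of $u$. Put $\alpha\in A_\sigma$ if $\xi$ is a core of $u$.

Suppose that $E_u\ne\emptyset$. Choose a maximal $I$ on which some $\xi$ is extended by at least a $\kappa^{-|I|}$ fraction of $E_u$. By maximality these extensions are spread outside $I$. They extend no core, so $|I|>k$. Thus $E_u$ has density at most $(\kappa/m)^{|I|}\le T^{-2k-2}$. It follows that $\hat X_s$ has density at least $1/2$, and so the empty choice is a core of $s$.

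Now fix $\beta$. Let $Y_\sigma$ be the set of $y$ that hold the values $\rho$ at the addresses $\xi$, and for which $(y,\beta)$ is on Bob's side of $R_u$. Start with the set $Y^*$ of all value tables. While some $Y_\sigma\cap Y^*$ is nonempty and has density below $2^{-K}$, remove it from $Y^*$. This happens at most once per state, so $Y^*$ stays nonempty. Put $\beta\in B_\sigma$ if $Y_\sigma\cap Y^*\ne\emptyset$ at the end. The claim about $(s,\emptyset,\emptyset)$ follows.

Let $(\alpha,\beta)\in A_\sigma\times B_\sigma$. By Lemma 5, there is $x\in\hat X_u$ for which every total extension of $\rho$ is realized by some $y\in Y_\sigma\cap Y^*$. If $R_u$ is a leaf, all these extensions falsify its clause, which proves (1).

Otherwise, let $R_u\subseteq R_{u_0}\cup R_{u_1}$. Since $x$ avoids $E_{u'}$ for all $u'<u$, it extends a core $\xi_j$ of $u_j$ whenever $x\in X_{u_j}$. Let $J$ be the union of the domains of these cores. Given $\rho'$, take $y\in Y_\sigma\cap Y^*$ that realizes it. The resulting input lies in some $R_{u_j}$. Then $u_j$, $\xi_j$ and the corresponding restriction of $\rho'$ form the state required in (2). □

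### 3.4 Rebuilding a Pair of Tables

The next lemma modifies a pair $(\alpha,\beta)$ without leaving a given rectangle. It marks chosen cells and erases all late differences, at the price of a few further marks.

Divide the $L$ positions into $T^2$ consecutive *zones*. Divide each zone into $T^3$ *blocks* of $T^{10}$ positions. A *matching* is a subset of $\Omega\times\Omega$ in which no two pairs share a left endpoint or a right endpoint.

**Lemma 7.** *Let $M$ be a matching with at least $2^{-K}|\Omega|$ pairs, and let $X,Y$ be its sets of left and right endpoints. Fix a zone and disjoint sets of cells $P,E$. Then there are $(\alpha,\beta)\in M$, $(\alpha',\beta')\in X\times Y$, a block of that zone, and a set of cells $D\supseteq E$ disjoint from $P$, such that $|D|\le|E|+4\sqrt{GK}$ and:*

1. *$(\alpha',\beta')$ agrees with $(\alpha,\beta)$ on the cells of $P$, and before the block in all other cells.*
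2. *For $i\in D$, the block of $\alpha'_i$ is a smaller number than the block of $\beta'_i$.*
3. *For $i\notin P\cup D$, the strings $\alpha'_i$ and $\beta'_i$ agree in the block and after it.*

*Proof.* For a block $t$ of the zone, let $\alpha^{<t}$ consist of all bits in the cells of $P$, together with the bits before block $t$ in the other cells. A *block value* $z$ assigns block $t$ in all cells outside $P$. Put $\delta=2^{-K-3}$. Call $(\alpha^{<t},z)$ *heavy* if $X$ has density at least $\delta$ among its extensions. Block $t$ is *bad* for $\alpha$ if fewer than $3/4$ of the values $z$ make $(\alpha^{<t},z)$ heavy.

The members of $X$ with a prefix $(\alpha^{<t},z)$ that is not heavy have density at most $\delta$ in $\Omega$, as is seen by grouping them by their first such prefix. Next, reveal a uniform $\alpha\in\Omega$ block by block. The probability that all its prefixes are heavy and at least half the blocks are bad is at most $(3/4)^{T^3/2}\le\delta$. So for at least $3/4$ of $X$, fewer than half the blocks are bad. The same holds for $Y$.

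Hence some $(\alpha,\beta)\in M$ has a block $t$ that is bad for neither endpoint. Let $U$ be the set of block values that are heavy on both sides. It has density at least $1/2$.

A *suffix* assigns all bits after block $t$ in the cells outside $P$. For $z\in U$, let $X_z$ be the set of suffixes that complete $(\alpha^{<t},z)$ to a member of $X$, and define $Y_z$ likewise. The distance between two suffixes is the number of cells in which they differ. For a uniform suffix $\gamma$, the bounded differences inequality (McDiarmid, 1989) gives
$$\delta\le\Pr[\operatorname{dist}(\gamma,X_z)=0]\le\exp\!\big(-2(\mathbb E\operatorname{dist}(\gamma,X_z))^2/G\big).$$
So the expected distance is at most $\sqrt{GK}$, and similarly for $Y_z$. By averaging and Markov's inequality, we can fix $\gamma$ such that the two distances sum to at most $4\sqrt{GK}$ for at least half of $U$.

For each such $z$, choose suffixes $\phi_z\in X_z$ and $\psi_z\in Y_z$ nearest to $\gamma$. Let $D(z)$ consist of $E$ and the cells in which either suffix differs from $\gamma$. Some set $D$ equals $D(z)$ on a set $U'$ of block values of density at least $2^{-G-2}$.

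View a block value as a vector of integers, one per cell. If $D\ne\emptyset$, partition these vectors into lines parallel to the indicator vector $\mathbf 1_D$. Each line starts at a vector with a zero coordinate. So the number of lines, divided by the number of vectors, is at most $G2^{-T^{10}}<2^{-G-2}$. Therefore $U'$ contains $z$ and $z'=z+c\mathbf 1_D$ with $c>0$. If $D=\emptyset$, take any $z=z'\in U'$.

Then $\alpha'=(\alpha^{<t},z,\phi_z)$ and $\beta'=(\beta^{<t},z',\psi_{z'})$ have the three properties. □

### 3.5 The Lower Bound for Rectangles

We walk down the refutation, rebuilding the pair at every step. The walk may be exponentially long, and each step creates new marks. However, rebuilding in one zone erases the marks that start in later zones. We therefore choose the zones as a binary counter chooses the bit to set.

**Theorem 8.** *Every rectangle refutation of $\Phi$ has more than $T^k$ rectangles.*

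*Proof.* A pair $(\alpha,\beta)$ *fits* a record $\rho$ if:

- $Z_i\ge0$ in every cell;
- each $d_i$ assigned by $\rho$ is the true first difference of cell $i$;
- (R2), (R3) and (R4) hold for the unknowns $e,f$ assigned by $\rho$, when every $d_i$ is read as the true first difference.

A fitting pair falsifies no rule clause together with $\rho$.

A column $c$ is *used* by $\rho$ if $\rho$ assigns some $d_{g,c}$ or $f_{g,c}$. A row is *mentioned* if it indexes an assigned unknown or is the value of an assigned $f$. A pair *weakly fits* $\rho$ if it fits, except that (R2) may fail for unused columns. This property is kept when $\rho$ is restricted.

Write $\tau\in\{0,\dots,s\}$ in binary as $\tau_1\dots\tau_{T^2}$, most significant bit first. A pair is *$\tau$-light* if, for each zone $j$, at most $8T^2+9T^{5.5}\tau_j$ cells have their first difference in that zone. A light pair has at most $10T^{7.5}<W$ marks, so some row has none.

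Let $\mathcal G(\sigma,\tau)$ be the set of $\tau$-light pairs in $A_\sigma\times B_\sigma$ that weakly fit the record of $\sigma$. Start with $A^*=B^*=\Omega$, and call a pair *alive* if it is in $A^*\times B^*$. Suppose that some $\mathcal G(\sigma,\tau)$ has alive pairs, but no matching of $2^{-K}|\Omega|$ of them. Then delete from $A^*$ and $B^*$ the endpoints of a maximal matching of those pairs, which leaves none of them alive. Repeat this for as long as possible.

Each $(\sigma,\tau)$ is treated at most once. So each side loses density at most $(s+1)T^{56k}2^{-K}<1/2$. Hence some pair $(\alpha,\alpha)$ is alive, and it lies in $\mathcal G((s,\emptyset,\emptyset),0)$.

Now suppose that $\mathcal G(\sigma,\tau)$ has an alive pair, where $\sigma=(u,\xi,\rho)$ and $\tau<s$. We show that so does $\mathcal G(\sigma',\tau+1)$, for some state $\sigma'$ with $u'<u$. This gives a contradiction, since $u$ cannot decrease $s$ times.

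Consider the cells of the mentioned rows, of which there are at most $2kC\le8T^2$. Let $P$ contain those in used columns, and $E$ the others. Let $j$ be the position of the last 1 in $\tau+1$. Apply Lemma 7 in zone $j$ to a large matching of alive pairs of $\mathcal G(\sigma,\tau)$. The new pair $(\alpha',\beta')$ is alive and lies in $A_\sigma\times B_\sigma$.

*The new pair fits $\rho$.* Each cell keeps its old first difference, or has equal strings, or has its first difference in the chosen block with $\alpha'_i<\beta'_i$. So all $Z_i\ge0$. In the mentioned rows, the used columns are unchanged. This preserves the assigned $d_i$ and all rule instances that concern those columns. In an unused column, every mentioned row is marked. There (R2) holds, and (R3) and (R4) impose nothing.

*The new pair is $(\tau+1)$-light.* Before zone $j$, the counts and the counter bits are unchanged. Zone $j$ had $\tau_j=0$, and it gains at most $|D|\le8T^2+4\sqrt{GK}\le9T^{5.5}$ cells. In later zones, only cells of $P$ have their first difference.

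Since the pair fits $\rho$, the rectangle $R_u$ is not a leaf. Take $J$ from Lemma 6, and extend $\rho$ to $J$ as follows.

- Each new $d_i$ gets the true first difference.
- Each new $f_i$ gets a row with no mark, which satisfies (R3) and (R4).
- Each new $e_g$ gets a column that the extended record does not use. One exists because $C>3k$.

The pair weakly fits the extension. Lemma 6 now provides $\sigma'$. □

### 3.6 Arbitrary Orderings

Let $v_1,\dots,v_\nu$ be the Boolean variables of $\Phi$. Put $\lambda=5\nu T$, and let $q$ be a prime with $\nu\lambda\le q\le2\nu\lambda$. The formula $\Psi_{T,k}$ has variables $w_z$ for $z\in\mathbb F_q$, and a *guard* $g_\pi$ for each affine bijection $\pi$ of $\mathbb F_q$. The *copies* of $v_i$ under $\pi$ are the variables $w_{\pi((i-1)\lambda+j)}$ with $j\in[\lambda]$.

The formula contains the clause $\bigvee_\pi g_\pi$. For each $\pi$ it also contains the following clauses, each with $\overline g_\pi$ added:

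- $\overline w\vee\overline w'$, for distinct copies $w,w'$ of one variable;
- each clause of $\Phi$, with every positive literal replaced by the disjunction of its copies, and every negative literal replaced by one negated copy, in all possible ways.

Its size is $T^{O(1)}$, since each clause of $\Phi$ has at most six negative literals.

*Proof of Theorem 2.*

1. Fix $\pi$, and ignore its guard for now. Let $\Sigma$ be a sum of $t$ variables. From $F\ge0$, $\Sigma\le1$, and $F+(1-w)\ge1$ for each summand $w$, we can derive $F+(1-\Sigma)\ge1$. Indeed, the last premises add up to $tF+(1-\Sigma)\ge1$, and we normalize.

   Let $\Sigma_i$ be the sum of the copies of $v_i$. Applying this rule to its partial sums gives $\Sigma_i\le1$. Applying it to each negative literal in turn gives the clauses of $\Phi$ with $\Sigma_i$ in place of $v_i$. Proposition 3 then yields $0\ge1$.

   Now restore the guard. Every line acquires a nonnegative multiple of $1-g_\pi$, whose coefficient we raise to a multiple of the divisor before each division. Bit lengths stay polynomial, and we obtain $g_\pi\le0$. Summing over $\pi$ contradicts $\bigvee_\pi g_\pi$.

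2. Take a refutation of size $z$. Start with two disjoint sets of $w$-variables, whose common size is a power of two and is at least $q/4$. For each ordering in turn, scan the variables until half of one set has appeared. Keep that half, and the last half of the other set. We end with sets $A,B$, each of size at least $q/(4T)$, such that in every ordering one of them entirely precedes the other.

   For a random $\pi$, any two copies of $v_i$ form a uniform pair of distinct variables. By Chebyshev's inequality, the copies all miss $A$ with probability at most $4T/\lambda<1/\nu$, and likewise for $B$. So under some $\pi$, every variable of Alice has a copy in $A$, and every variable of Bob has a copy in $B$.

   Keep one such copy of each variable, set $g_\pi=1$, and set everything else to 0. This turns $\Psi_{T,k}$ into $\Phi$. The players can evaluate each line by following its BDD and announcing at most $2p$ nodes. So each line has a binary protocol tree with at most $t=z^{2p}$ leaves, and the inputs that reach any node of the tree form a rectangle.

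   For every false leaf of a derived line, run the protocols of its two premises inside that rectangle. This gives a binary tree of at most $2t^2$ rectangles. Each nonempty leaf of this tree lies in a false leaf of a premise. For the last line, use the protocol with one leaf. We obtain a rectangle refutation with at most $2zt^3$ rectangles. Theorem 8 gives $2z^{6p+1}>T^k$, and hence $z\ge T^{k/(8p)}$. □

## 4. Avoiding Exponential ROBDDs in Shallow Proofs

In this section we prove the positive result. Its parameters are independent of those of Section 3.

### 4.1 Probing Depth

The following measure counts nested proofs by contradiction, with linear programming available for free.

**Definition 9.** *A set $S$ of PB constraints has* probing depth *0 if it has no real solution. It has probing depth at most $r+1$ if there are forms $F_1,\dots,F_t$, called* probes, *such that:*

1. *$S\cup\{F_1\ge0,\dots,F_t\ge0\}$ has no real solution;*
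2. *each $S\cup\{F_i\le-1\}$ has probing depth at most $r$.*

*The* bit size *is the largest bit length of a coefficient or constant term in $S$ or in a probe at any level. A constraint $F\ge0$* follows at depth $r$ *from $S$ if $S\cup\{F\le-1\}$ has probing depth at most $r$.*

Shrinking the set of real solutions cannot increase the depth.

**Proposition 10.** *The following hold, with bit size at most one more than that of the given proof.*

1. *A constraint with a cutting planes derivation of rank $r$ follows at depth $r$.*
2. *Suppose that $S$ is refuted by a tree of height $r$ that branches on disjunctions $F\ge0\vee F\le-1$ and has no real solution at any leaf. Then $S$ has probing depth at most $r$.*
3. *A constraint with a tree-like cutting planes derivation of $L\ge2$ lines follows at depth $O(\log L)$.*

*Proof.*

1. The constraint is a nonnegative combination of inputs and of conclusions $F\ge0$ of divisions. Take these $F$ as probes. By induction, each premise $cF+e\ge0$ follows at depth $r-1$. So does $F\ge0$, because $F\le-1$ implies $cF+e\le-1$ over the reals.
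2. At each branching, use the probes $F$ and $-1-F$.
3. For bounded $L$, use (1). Otherwise, choose a line $F\ge0$ whose subtree has between $L/4$ and $3L/4$ lines, and branch on it. The subtree handles the case $F\le-1$, and the rest of the tree handles $F\ge0$. □

**Theorem 11.** *Let $S$ be a set of PB constraints over $n$ variables, with probing depth at most $r$ and bit size $b$. Fix an ordering under which every constraint of $S$ has width at most $B$, whatever its right-hand side. Then $S$ has an ROBDD refutation under this ordering of size $B^2(nb)^{O(r+1)}$.*

If the input coefficients have absolute value at most $A$, then $B\le nA+1$ under every ordering. In particular, $B\le n+1$ for clauses and cardinality constraints. Nothing is assumed about the ROBDDs of the probes.

### 4.2 Windows

We describe a large form by several small diagrams, one for each scale. We never conjoin them all.

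**Example 12.** *Let $F=30001x_1+19999x_2+39998x_3-50000$. Rounding coefficients to multiples of $1/16$ turns $F/2^{17}$ into $(4x_1+2x_2+5x_3-6)/16$. Modulo 1, the function $F/2^4$ equals $(x_1-x_2-2x_3)/16$. The first expression approximates the high bits of $F$, and the second gives its low bits. Any condition on either of them modulo 1 has width at most 16, under every ordering.*

Put $d=n+1$ and $M_0=d2^b$, so that $|F|\le M_0$ for every input form and probe. Choose $m=O(b+\log n)$ such that $2^m\ge2M_0/\eta$, where
$$\eta=\frac1{2^{11}d^2m},\qquad\epsilon=8dm\eta=\frac1{256d},\qquad\gamma=\frac1{8d},\qquad q=\frac d\eta .$$

For a real affine function $G$, let $\tilde G$ be obtained by rounding its coefficients and its constant term to the nearest multiples of $1/q$. Then $|G-\tilde G|\le\eta/2$ on $\{0,1\}^n$.

For an interval $I$, the *window* $\langle G,I\rangle$ is the Boolean function that says that $\tilde G$ is within $3\eta/2$ of $I+\mathbb Z$. It has width at most $q$, and
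$$\operatorname{dist}(G,I+\mathbb Z)\le\eta\ \Longrightarrow\ \langle G,I\rangle\ \Longrightarrow\ \operatorname{dist}(G,I+\mathbb Z)\le2\eta .$$

All our lines have the shape $\Gamma\to D$, where $\Gamma$ is a Boolean function called the *context*. We omit $\Gamma$ while it stays fixed.

**Definition 13.** *Let $F$ be an input form or a probe, and let $I\subseteq[-2M_0,2M_0]$ be a nonempty interval with integer endpoints. A* certificate for $F\in I$ *consists of the $m$ lines $\langle F/2^j,I/2^j\rangle$, for $j\in[m]$.*

The certificate for $F\in[-M_0,M_0]$ consists of tautologies. The next two lemmas show how to add certificates and how to sharpen them.

**Lemma 14.** *Take certificates for $F_i\in I_i$, for at most $d$ indices $i$. Let $\theta_i$ be reals such that, for each $i$, either $|\theta_i|<1$ or $I_i$ is a single point. In $O(dm)$ steps we can derive a window which implies that $\sum\theta_iF_i$ is within $\epsilon$ of $\sum\theta_iI_i+\mathbb Z$.*

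*Proof.* If $I_i$ is a point, reduce $\theta_i$ modulo 1. This changes both sums by integers. Now truncate each $|\theta_i|$ to $m$ binary digits, which changes each sum by at most $d\eta$.

The first sum then consists of at most $dm$ terms $\pm F_i/2^j$, and each has a window. Add them one at a time, deriving a window for each partial sum. Its interval is the sum of the two previous intervals, widened by $4\eta$ at each end. The total error is at most $4dm\eta+2\eta+2d\eta\le\epsilon$. □

**Lemma 15.** *Let $1\le j_0\le m$, and let $I,J\subseteq[-2^{j_0}/8,\,2^{j_0}/8]$ be intervals as in Definition 13. From a certificate for $F\in I$ and a line that implies $F\in J+2^{j_0}\mathbb Z$, we can derive a certificate for $F\in J$ in $m$ steps.*

*Proof.* The new lines with $j\le j_0$ follow from the given line. For $j>j_0$, the new line $j-1$ puts $F/2^j$ within $\eta$ of $J/2^j+\{0,\frac12\}+\mathbb Z$. The old line $j$ puts it within $1/16+2\eta$ of an integer, which excludes the shift by $\frac12$. Together they imply the new line $j$. □

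### 4.3 The Simulation

The simulation rests on a simple observation. If several terms sum to zero and none is very negative, then none is very positive. Thus approximate lower bounds improve the upper bounds, which in turn allow lower bounds at a finer scale.

*Proof of Theorem 11.* Definition 9 describes a tree. At each node, the constraints are $S$ and some *hypotheses* $H_k\ge0$. Each hypothesis has the form $H_k=-1-F$, for a probe $F$ on the path from the root. By a certificate for $H_k$ we mean the corresponding certificate for $F$. We prove the following by induction from the leaves.

*Claim.* Suppose that, in a context $\Gamma$, every hypothesis of the node has a certificate for $H_k\in[l_k,u_k]$ with $0\le l_k\le u_k\le2l_k$. Then we can derive $\Gamma\to\text{False}$.

At the root there are no hypotheses, and $\Gamma=\text{True}$ gives the refutation.

**Raising a lower bound.** Let $F$ be an input form or a probe of the node, with a certificate for $F\in[-M,M]$, where $1\le M\le M_0$. We derive a certificate for an interval contained in $[-\gamma M,2M]$. There are two cases.

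- *$F\ge0$ is an input.* Derive the line $0\le F\le U$ with $U=M_0$. Such lines have width at most $B^2$. While $U>2M$, choose $j$ with $4U\le2^j<8U$. Together with line $j$ of the certificate, the current line implies $F\le M+16\eta U\le3U/4$. After $O(m)$ steps we have $0\le F\le2M$, which implies each line of the certificate for $[0,2M]$.

- *$F$ is a probe.* Choose $j$ with $16M\le2^j<32M$. Let $R$ be the rounded version of $F/2^j$, taken modulo 1 in $[-\frac12,\frac12)$. For each of its at most $q$ values $z$, let $J_z$ be the range of integers within $16\eta M$ of $2^jz$. Then $R=z$ implies $F\in J_z+2^j\mathbb Z$. Line $j$ of the certificate allows only values $z$ with $J_z\subseteq[-2M,2M]$.

  Consider such a $z$ for which $J_z$ contains an integer below $-\gamma M$. Write $J_z=[-1-u,-1-l]$. Then $u\ge0$, and
  $$u-l\le32\eta M\le\gamma M/4<(u+1)/4 .$$
  Since $u$ and $l$ are integers, this gives $0\le l\le u\le2l$.

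  Pass to the context $\Gamma\wedge(R=z)$, weakening the certificates of $F$ and of the hypotheses. Lemma 15 gives a certificate for $F\in J_z$. The claim for the child node now yields $\Gamma\to R\ne z$.

  Conjoin these lines, and line $j$ of the certificate, one at a time. The conclusions depend only on $R$, so they have width at most $q$. The result puts $F$ in $[-\lfloor\gamma M\rfloor,2M]$ modulo $2^j$, and Lemma 15 completes the certificate.

**Lowering the upper bounds.** The inputs, hypotheses and probes of the node have no common real solution. By Helly's theorem and Farkas' lemma, there is an identity
$$1+\sum_k\mu_kH_k+\sum_i\lambda_iF_i=0\tag{2}$$
with at most $d$ multipliers, all positive, where each $F_i$ is an input form or a probe. Put $c=1+\sum\mu_kl_k$.

We maintain integers $M_i$, initially $M_0$, and certificates that place each $F_i$ within $[-\gamma M_i,2M_i]$. The initial certificates come from raising the lower bounds. Let $V$ be the maximum of $c$ and all the $\lambda_iM_i$. If we replace the forms in (2) by their certified intervals, the resulting interval lies in
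$$[\,c-V/8,\ 4dV\,].\tag{3}$$
This remains true if one term $\lambda_iF_i$ is omitted.

We may apply Lemma 14 after scaling (2) by any $0<\theta\le1/(16dV)$. Indeed, an interval that is not a point has $l_k\ge1$ or $M_i\ge1$, so its multiplier is at most $V$. There are again two cases.

- *$V=c$.* Take $\theta=1/(16dV)$. We derive a window which implies that 0 is within $\epsilon$ of $[\frac7{128d},\frac14]+\mathbb Z$. This is false, so we have $\Gamma\to\text{False}$.

- *$V=\lambda_iM_i>c$.* Choose $j$ with $16dM_i\le2^j<32dM_i$, and take $\theta=1/(\lambda_i2^j)$. Apply Lemma 14 to the other terms of (2), and note that $\epsilon2^j\le M_i/8$. By (3), the resulting window puts $F_i$ in $[-5dM_i,M_i/4]$ modulo $2^j$. Line $j$ of the certificate for $F_i$ puts it in $[-M_i/4,3M_i]$ modulo $2^j$.

  Both ranges lie in one interval shorter than $2^j$. Hence we can derive the window at scale $2^j$ for $[-M_i/4,M_i/4]$. As $F_i$ is an integer, this window puts it in $[-\lfloor M_i/2\rfloor,\lfloor M_i/2\rfloor]$ modulo $2^j$. Apply Lemma 15, replace $M_i$ by $\lfloor M_i/2\rfloor$, and raise the lower bound again if $M_i\ge1$.

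The second case occurs at most $dm$ times, so the first is eventually reached. This proves the claim.

Each use of the claim makes $O(dmq)$ recursive calls and adds $(r+1)(nb)^{O(1)}$ lines of its own. So there are $(nb)^{O(r+1)}$ lines in total. A context is a conjunction of at most $r$ functions of width at most $q$. Hence every line has width at most $q^r\max(q,B^2)$. □

Intermediate results with small coefficients can be reused without increasing the depth.

**Corollary 16.** *Consider a sequence of $L$ constraints with coefficients of absolute value at most $A$, ending in $0\ge1$. Suppose that each is an input, or follows from earlier ones at depth $r$ with bit size $b$. Then the inputs have, under every ordering, an ROBDD refutation of size $LA^{O(1)}(nb)^{O(r+1)}$.*

*Proof.* To derive a constraint $D$, apply Theorem 11 to its negation and the earlier constraints. Then replace every line by its disjunction with $D$. □

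For $r=0$, this recovers the simulation of Atserias et al. (2004). For fixed $r$, it gives a polynomial simulation of branch-and-cut on such inputs, with variable branching of any height and cuts of rank at most $r$ with arbitrary coefficients. The sequence consists of the clauses that negate the branches.

### 4.4 The Exponent Is Optimal

**Theorem 17.** *The formula $\Psi_{T,k}$ of Theorem 2 has probing depth $O(k)$ with bit size $T^{O(1)}$. Hence, under every ordering, its smallest ROBDD refutation has size $T^{\Theta(k)}$, although it has a cutting planes refutation of size $T^{O(1)}$.*

*Proof.* We use one observation. Suppose that $S\cup S'$ has depth $r$, and that every member of $S'$ follows from $S$ at depth $c$. Then $S$ has depth at most $r+c+1$: add the forms of $S'$ to the probes of every node.

Consider $\Phi$ first. The constraint $Z_i\ge0$ follows at depth 2. Use the probes $-s_{d_i,a}$, and then the probes $-y_{d_i,a,t}$. Once both variables equal 1, (R1) implies $Z_i\ge0$ over the reals, and $Z_i\ge1$ if $t$ is finite. With $Z_i$ as a probe, each constraint $Z_i+N_{d_i,a,t}\ge1$ with finite $t$ then follows at depth 3.

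Starting from these constraints, steps 2 and 3 of Proposition 3 have rank $O(k)$. So $\Phi$ has depth $O(k)$.

For $\Psi_{T,k}$, start with the probes $-g_\pi$, and assume $g_\pi=1$. Each constraint $\Sigma_i\le1$ follows at depth 1, using the probes $-w$ for the copies $w$ of $v_i$. From these constraints, the substituted clauses of $\Phi$ are derived in rank at most 6. Substituting forms for variables preserves a probing tree, so the depth is $O(k)$.

The bounds on ROBDD size follow from Theorems 2 and 11. □

## 5. Related Work

**ROBDD refutations.** Krajíček (2008) proved an exponential lower bound for the system of Atserias et al. (2004). Buss, Itsykson, Knop, Riazanov, and Sokolov (2021) obtained lower bounds for logarithmically many orderings. Those results do not provide formulas with short cutting planes refutations.

The transformation in Subsection 3.6 is essentially that of Segerlind (2008). We add at-most-one clauses so that a disjunction of copies becomes a linear form. The separation of two sets under several orderings goes back to Alon and Maass (1988).

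**Large coefficients.** The closest earlier work is that of de Rezende, Meir, Nordström, Pitassi, Robere, and Vinyals (2020). They pack many equalities into one large equation. This gives a length-space trade-off for cutting planes with polynomially bounded coefficients that fails for unbounded ones. Our forms $Z_i$ use the same packing. Theorem 2 has no restriction on space, and it concerns a system that is exponentially stronger than cutting planes with small coefficients.

**Lower bound techniques.** Rectangle refutations are the dag-like protocols of Razborov (1995) and Sokolov (2017). Lemma 6 adapts the lifting argument of Garg, Göös, Kamath, and Sokolov (2018) to carry the side inputs $\alpha,\beta$. Lemma 5 is a version of the full range lemma of Lovett, Meka, Mertz, Pitassi, and Zhang (2022). Larger alphabets are treated by de Rezende and Vinyals (2025).

These lifting theorems also give lower bounds for cutting planes, so they cannot separate the two systems by themselves. The additional ingredients here are Lemma 7 and the walk in Theorem 8. The counter in that walk resembles the logarithmic method of Bentley and Saxe (1980). Rules (R2) to (R4) are a variant of the colored local search principle of Krajíček, Skelley, and Thapen (2007).

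**Simulation techniques.** Truncated sums modulo small numbers are a standard way to replace large weights in threshold circuits (Goldmann, Håstad, & Razborov, 1992; Hofmeister, 1996). Our windows are of this kind. They also resemble coefficient decomposition, with the scales kept in separate diagrams. What Section 4 adds is a way to derive them from one another.

The branching trees of Proposition 10 are the stabbing planes proofs of Beame et al. (2018), and the balancing argument there is standard. Fleming et al. (2021) translate stabbing planes proofs with small coefficients into cutting planes. Probing depth is an analogue, for inequalities, of generalized unit propagation (Kullmann, 1999).

## 6. Conclusions and Future Work

The exponential ROBDDs of individual PB constraints can be avoided in proofs of bounded probing depth, whatever the coefficients, provided that the inputs have small ROBDDs for every right-hand side. In general proofs they cannot be avoided under a fixed ordering. The worst-case exponent is proportional to the probing depth.

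Two questions remain. First, our lower bound does not cover unrestricted reordering, for which we know of no superpolynomial lower bound on any CNF. Second, the exponent is shown to be optimal for probing depth only. For cutting planes rank, a better dependence may be possible.
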